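# When is a stationary point the best least-squares S-function?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the least-squares fit of the asymmetric $S$-function, with given saturation level and asymmetry coefficient $\gamma$, to equidistant and equally weighted data. We ask whether a stationary point must be the unique best approximation once its residual is below a fixed fraction of the fitted growth rate. For data between zero and the saturation level, such a fraction exists if and only if $\frac12\le\gamma<2$. For unrestricted data it exists if and only if $\gamma=1$, and then it can be taken equal to $0.154$.

*Keywords:* Nonlinear least squares; Generalized logistic function; Uniqueness; Global minimum

## 1. Introduction

Growth towards a saturation level $A>0$ is often described by the equation

$$\frac{dy}{dt}=cy\Big[1-\Big(\frac yA\Big)^{\gamma}\Big],\qquad c>0,\ \gamma>0, \tag{1.1}$$

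and its solutions (see [11,12])

$$g(t;b,c)=\frac{A}{(1+be^{-c\gamma t})^{1/\gamma}},\qquad b>0. \tag{1.2}$$

The number $\gamma$ is the asymmetry coefficient, and $\gamma=1$ gives the logistic function. When $A$ and $\gamma$ are known, $b$ and $c$ are estimated from data $(t_i,f_i)$, $i=1,\dots,m$, by minimizing

$$F(b,c)=\tfrac12\sum_{i=1}^m\,[f_i-g(t_i;b,c)]^2$$

on $\mathcal B=\{(b,c):b>0,\ c>0\}$. Throughout, $m\ge3$, the nodes $t_1<\dots<t_m$ are equidistant, and the weights are equal.

Scitovski [12] studied the existence of a minimizer for data with $0<f_i\le A$ and a positive linear trend ("preponderant increase"). His hypotheses were weakened in [8], and the logistic function with unknown $A$ was treated in [9]. An iterative method, however, returns only a stationary point, and existence theorems do not tell us whether it is the right one.

General criteria for recognizing a global minimum are due to Demidenko [4,5], Chavent [3], and Khinkis, Crotzer and Oprisan [10]. They compare the residual with a convexity level, a curvature radius or a critical distance, which has to be determined for the problem at hand. The underlying geometric notion is Federer's reach [6]. We know of no criterion for (1.2) whose constant is independent of the number and spacing of the nodes.

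Equation (1.1) suggests a scale for the residual. Put

$$g_i=g(t_i;b,c),\qquad w_i=g_i\big[1-(g_i/A)^\gamma\big],$$

so that $cw_i$ is the fitted growth rate, and consider the test

$$\sum_{i=1}^m(f_i-g_i)^2\le\kappa^2\sum_{i=1}^m w_i^2. \tag{1.3}$$

**Definition 1.1.** A number $\kappa>0$ is a *test constant* for $\gamma$ if, for all $A$ and $m$, all equidistant nodes and all data with $0\le f_i\le A$, every stationary point of $F$ satisfying (1.3) is the unique global minimizer of $F$ on $\mathcal B$. It is an *unrestricted test constant* if this holds for all real data.

In this paper we determine when these constants exist.

**Theorem 1.2.** *A test constant exists if and only if $\frac12\le\gamma<2$.*

**Theorem 1.3.** *An unrestricted test constant exists if and only if $\gamma=1$. For $\gamma=1$ the number $0.154$ is an unrestricted test constant, and no number greater than $\frac12$ is a test constant.*

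Section 2 contains the counterexamples and Section 3 two lemmas. The positive statements are proved in Sections 4 and 5. For $\gamma\neq1$ we do not compute the constant of Theorem 1.2, but Proposition 5.1 gives an explicit weaker test for every $\gamma$.

## 2. Stationary points which are not best approximations

By rescaling, we may assume that $A=1$ and that the nodes are consecutive integers $k$. Then

$$g_k=G(x_k),\quad w_k=G'(x_k),\quad x_k=x_0+kc,\qquad G(x)=(1+e^{-\gamma x})^{-1/\gamma},$$

and we use $(x_0,c)$ as parameters. The function

$$\psi=G''/G'=1-(1+\gamma)G^\gamma$$

decreases from $1$ to $-\gamma$. Hence $G'$ is log-concave and $|\psi|\le\Gamma:=\max(1,\gamma)$. Also $G'\le G$, $G'\le\Gamma(1-G)$, and

$$G'\sim G\sim e^{x}\quad(x\to-\infty),\qquad G'\sim\gamma(1-G)\sim e^{-\gamma x}\quad(x\to+\infty). \tag{2.1}$$

Write $\psi_k=\psi(x_k)$ and $d_k=f_k-g_k$, and let $\|\cdot\|$ be the Euclidean norm. A point is stationary exactly when

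$$\sum w_kd_k=\sum kw_kd_k=0. \tag{2.2}$$

Along any smooth path of parameters,

$$F''=\sum T_k,\qquad T_k=w_k^2\,(x_k')^2-d_kw_k\big(\psi_k\,(x_k')^2+x_k''\big). \tag{2.3}$$

Given a curve and numbers $\mu_k$ with $\sum\mu_k=\sum k\mu_k=0$, the data $f_k=g_k+\mu_k/w_k$ make that curve stationary. It is not even a local minimizer if

$$H:=\frac{\partial^2F}{\partial c^2}=\sum k^2(w_k^2-\mu_k\psi_k)<0.$$

**Example 2.1.** Take the nodes $-1,0,1$ and $(\mu_k)=(\mu,-2\mu,\mu)$. Fix $\theta>0$, put

$$x_0=\frac{(1-\gamma)c+\ln\theta}{1+\gamma},$$

and let $c\to\infty$. Then $x_{\pm1}\to\pm\infty$, and (2.1) gives $w_{-1}/w_1\to\theta$ and $w_1/w_0\to0$. If $\mu=O(w_1^2)$, then $\|d\|/\|w\|\to0$ and

$$H=w_{-1}^2+w_1^2-\mu\,(1-\gamma+o(1)).$$

Moreover, $f_{-1}<f_0<f_1$ for large $c$, because $f_{-1}$, $1-f_1$ and $d_0$ are $o(w_0)$, while $g_0\ge w_0$ and $1-g_0\ge w_0/\Gamma$.

(a) Let $\gamma\ne1$. With $\theta=1$ and $\mu=3w_1^2/(1-\gamma)$ we get $H/w_1^2\to-1$. So there is no unrestricted test constant.

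(b) Let $\gamma<\frac12$. Take $\mu=\tau w_1^2$ with $1/(1-\gamma)<\tau<1/\gamma$. Then $f_{-1}>0$ and $1-f_1\sim(1/\gamma-\tau)w_1>0$. Also $H/w_1^2\to\theta^2+1-\tau(1-\gamma)$, which is negative for small $\theta$.

(c) Let $\gamma>2$. Take $\mu=-\tau w_{-1}^2$ with $1/(\gamma-1)<\tau<1$. Then $f_1<1$ and $f_{-1}\sim(1-\tau)w_{-1}>0$. Also $H/w_{-1}^2\to1+\theta^{-2}-\tau(\gamma-1)$, which is negative for large $\theta$.

In cases (b) and (c) there is thus no test constant, even for increasing data in $(0,1)$.

**Example 2.2.** Let $\gamma=2$ and take the nodes $-3,\dots,1$. Fix a small $z=e^{x_0}$ and let $y=e^{-c}\to0$. For $j\ge1$,

$$w_{-j}\sim zy^j,\qquad \psi_{-j}=1+O(y^2),\qquad w_1\sim y^2/z^2,\qquad \psi_1=-2+O(y^2).$$

Put

$$\mu_{-3}=z^2w_{-3},\qquad \mu_{-2}=0,\qquad \mu_{-1}=-w_{-1}^2,\qquad \mu_1=3\mu_{-3}+\mu_{-1},$$

and determine $\mu_0$ from $\sum\mu_k=0$. Then

$$H=w_{-1}^2(1+\psi_{-1}+\psi_1)-\mu_{-3}(9\psi_{-3}+3\psi_1)+O(y^4)=-3z^3y^3+O(y^4)<0 .$$

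We have $d\to(z^2,0,0,0,-z^4)$, $f_{-2}=g_{-2}$ and $f_{-1}=g_{-1}^3$, so the data lie in $(0,1)$. Since $\|w\|\to z(1+z^2)^{-3/2}$, the limit of $\|d\|/\|w\|$ is $O(z)$. Hence there is no test constant for $\gamma=2$.

From now on we use the log-concave probability distribution

$$\nu_k=w_k^2/\|w\|^2 .$$

The corresponding norm, inner product and standard deviation of sequences are denoted by $\|\cdot\|_\nu$, $\langle\cdot,\cdot\rangle_\nu$ and $\operatorname{sd}$. We write $\sigma$ for the standard deviation of the index $k$.

**Example 2.3.** Let $\gamma=1$ and $\frac12<\kappa<1$. Take $x_k=-R-s_k/2$, where the $s_k$ run equidistantly from $T$ down to $0$. Let $P$ be the monic quadratic in $s$ which is $\nu$-orthogonal to $1$ and $s$, and put $d=\kappa wP/\|P\|_\nu$. Then (2.2) holds and $\|d\|=\kappa\|w\|$. In the direction $x_k'=s_k-1$, formula (2.3) gives

$$F''/\|w\|^2=\|s-1\|_\nu^2-\kappa\,\langle P,\psi\,(s-1)^2\rangle_\nu/\|P\|_\nu .$$

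Let $R\to\infty$, then $m\to\infty$, then $T\to\infty$. The moments of $\nu$ tend to those of $e^{-s}ds$. So $P\to s^2-4s+2$, $\|P\|_\nu\to2$, and the right-hand side tends to $1-2\kappa<0$. Since $\min P\to-2$ and $w\le g$, the data lie in $(0,1)$ when $T$, $m$ and $R$ are chosen successively large. Hence no number greater than $\frac12$ is a test constant.

## 3. Two lemmas

Compare a given curve $g$ with any other curve $\tilde g$ of the family. Put

$$\ell_k=\tilde x_k-x_k,\qquad D_k=\tilde g_k-g_k,\qquad u_k=\frac{D_k}{w_k}=\int_0^{\ell_k}\frac{G'(x_k+s)}{G'(x_k)}\,ds. \tag{3.1}$$

The sequence $\ell$ belongs to the space $\mathcal L$ of affine sequences. The first lemma is the usual reach argument (cf. [6,10]).

**Lemma 3.1.** *Suppose that $g$ is stationary and that $\operatorname{dist}_\nu(u,\mathcal L)\le K\|u\|_\nu^2$ for every $\tilde g$. If $\|d\|<\|w\|/(2K)$, then $g$ is the unique best approximation.*

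**Proof.** By (2.2), $\sum d_kD_k=\sum d_kw_k(u_k-L_k)$ for every $L\in\mathcal L$. Therefore

$$\sum d_kD_k\le K\|d\|\,\|w\|\,\|u\|_\nu^2=K\|d\|\,\|D\|^2/\|w\|<\tfrac12\|D\|^2 .$$

Replacing $g$ by $\tilde g$ changes $F$ by $\frac12\|D\|^2-\sum d_kD_k>0$. ∎

Poincaré inequalities for log-concave distributions in terms of the variance are known; see [2], and [7] for the discrete case. We need an explicit one which also holds for small $\sigma$. Write $\Delta v_k=v_{k+1}-v_k$.

**Lemma 3.2.** *Let $\nu$ be a positive log-concave probability distribution on a finite interval of integers, with variance $\sigma^2$. Then every sequence $v$ satisfies*

$$\operatorname{sd}(v)^2\le4\sigma^2\sum_k\max(\nu_k,\nu_{k+1})\,(\Delta v_k)^2 .$$

**Proof.** Put $\Pi_k=\sum_{i\le k}\nu_i$. We show first that

$$\Pi_k(1-\Pi_k)\le\sigma\sqrt{\nu_k\nu_{k+1}}. \tag{3.2}$$

Fix $k$ and let $r=\nu_{k+1}/\nu_k=e^{2\theta}$. The sequence $\nu_ir^{-i}$ is log-concave and is largest at $k$ and $k+1$. Decomposing it into level sets, we see that $\nu$ is a mixture of distributions proportional to $r^i$ on intervals containing $k$ and $k+1$. The quantities

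$$I_0=\nu_{k+1}-(r-1)\Pi_k,\qquad I_1=\nu_{k+1}+(r-1)(1-\Pi_k)$$

are linear under this mixing. For a component on $n\ge2$ points, $I_0=(r-1)/(r^n-1)$ and $I_1=r^nI_0$. For such a component,

$$\frac{r}{(\sqrt{I_0}+\sqrt{I_1})^4}=\frac{\tanh^2(n\theta/2)}{4\sinh^2\theta}\le\frac1{4\sinh^2\theta}-\frac{n^2}{4\sinh^2n\theta}, \tag{3.3}$$

with the obvious limits at $\theta=0$. Indeed, the inequality is equivalent to $n\sinh|\theta|\le2\sinh(n|\theta|/2)$.

The right-hand side of (3.3) is the variance of the component. The variance is concave under mixing. The left-hand side is convex in $(I_0,I_1)$, because $(\sqrt{I_0}+\sqrt{I_1})^2$ is concave. Hence $\sigma\ge\sqrt r/(\sqrt{I_0}+\sqrt{I_1})^2$ for $\nu$ itself. By Cauchy's inequality,

$$\nu_{k+1}=I_0(1-\Pi_k)+I_1\Pi_k\ge\Pi_k(1-\Pi_k)(\sqrt{I_0}+\sqrt{I_1})^2,$$

and (3.2) follows.

We continue with the ground-state proof of Hardy's inequality. Assume that $v$ has mean zero. Put $N_k=\sum_{i\le k}\nu_iv_i$, $\chi(s)=\sqrt{s(1-s)}$ and $\chi_k=\chi(\Pi_k)$. With $0/0=0$ at the two ends,

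$$(N_k-N_{k-1})^2\ge(\chi_k-\chi_{k-1})\Big(\frac{N_k^2}{\chi_k}-\frac{N_{k-1}^2}{\chi_{k-1}}\Big).$$

Dividing by $\nu_k$ and summing by parts, we obtain

$$\operatorname{sd}(v)^2\ge\sum_k\frac{N_k^2}{\chi_k}\Big[\frac{\chi_k-\chi_{k-1}}{\nu_k}-\frac{\chi_{k+1}-\chi_k}{\nu_{k+1}}\Big].$$

The bracket is the integral of the convex function $-\chi''=1/(4\chi^3)$ against the hat function of height one with knots $\Pi_{k-1},\Pi_k,\Pi_{k+1}$. This hat dominates the symmetric hat of half-width $\min(\nu_k,\nu_{k+1})$. By Jensen's inequality, the bracket is therefore at least $\min(\nu_k,\nu_{k+1})/(4\chi_k^3)$. Now (3.2) gives

$$\operatorname{sd}(v)^2\ge\frac1{4\sigma^2}\sum_k\frac{N_k^2}{\max(\nu_k,\nu_{k+1})}.$$

Since $\operatorname{sd}(v)^2=-\sum N_k\Delta v_k$, Cauchy's inequality completes the proof. ∎

## 4. Uniqueness for the logistic function

**Proof of Theorem 1.3.** The negative statements are Examples 2.1(a) and 2.3. Since $0.154<1/(2+2\sqrt5)$, by Lemma 3.1 it remains to prove, for $\gamma=1$, that

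$$\operatorname{dist}_\nu(u,\mathcal L)\le(1+\sqrt5)\,\|u\|_\nu^2. \tag{4.1}$$

Put $\bar g_k=1-g_k$, $q=e^{-c}$ and $\beta=1-e^{c-\tilde c}$. Then $w_k=g_k\bar g_k$ and

$$g_k\bar g_{k+1}=q\,\bar g_kg_{k+1},\qquad \Delta g_k=(1-q)\,\bar g_kg_{k+1}. \tag{4.2}$$

The ratios $\tilde g_k/g_k=1+\bar g_ku_k$ and $(1-\tilde g_k)/\bar g_k=1-g_ku_k$ are positive. Dividing the first relation in (4.2), written for $\tilde g$, by the same relation for $g$, and rearranging, we get

$$\Delta u_k+Q_k=\beta Y_k, \tag{4.3}$$

where

$$Q_k=u_ku_{k+1}\Delta g_k,\qquad Y_k=(1+\bar g_{k+1}u_{k+1})(1-g_ku_k).$$

The numbers $u_k$ and $\ell_k$ have the same sign, so there is at most one index with $u_k<0<u_{k+1}$. Call it exceptional; if it exists, then $0<\beta<1$. For this index only, we add $g_k\bar g_{k+1}u_ku_{k+1}$ to $Y_k$ and add $\beta$ times this quantity to $Q_k$. This preserves (4.3). Inspecting the possible signs of $u_k$ and $u_{k+1}$, we now have, for every $k$,

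$$|Y_k-1|\le g_k|u_k|+\bar g_{k+1}|u_{k+1}|. \tag{4.4}$$

Choose sequences $Z$ and $S$ with $\Delta Z=Y-1$ and $\Delta S=Q$.

We estimate $Z$ first. Let $w_j=\max w_k$. For $k<j$ we have $w_k\le w_{k+1}$ and $\bar g_k\ge\frac12$, and (4.4) gives

$$w_{k+1}|Y_k-1|\le\frac{w_{k+1}}{\bar g_k}|D_k|+\bar g_{k+1}|D_{k+1}|.$$

For $k\ge j$ we have, symmetrically, $w_k\ge w_{k+1}$, $g_{k+1}\ge\frac12$ and

$$w_k|Y_k-1|\le g_k|D_k|+\frac{w_k}{g_{k+1}}|D_{k+1}|.$$

In each of these inequalities the two coefficients add up to at most $1$. Over all the inequalities, the coefficients of a fixed $|D_k|$ add up to at most $\bar g_k+1/(4\bar g_k)\le\frac54$ if $k<j$. They add up to at most $\frac54$ also if $k>j$, and to at most $1$ if $k=j$. By convexity of the square,

$$\sum\max(w_k^2,w_{k+1}^2)(Y_k-1)^2\le\tfrac54\|D\|^2,$$

and Lemma 3.2 yields

$$\operatorname{sd}(Z)\le\sqrt5\,\sigma\|u\|_\nu. \tag{4.5}$$

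To estimate $S$, put $W_k^-=\sum_{i\le k}w_i^2$ and $W_k^+=\sum_{i>k}w_i^2$. Up to a constant, $S$ is a combination of the indicators of the sets $\{i>k\}$ with coefficients $Q_k$. Hence

$$\|w\|^2\operatorname{sd}(S)\le\sum|Q_k|\sqrt{W_k^-W_k^+}. \tag{4.6}$$

By (4.2), which holds for all integers, $g_{i-1}\ge qg_i$ and

$$g_i^2-g_{i-1}^2\ge(1-q^2)\,\bar g_{i-1}g_i^2\ge(1-q^2)w_i^2 .$$

So $W_k^-\le g_k^2/(1-q^2)$, and symmetrically $W_k^+\le\bar g_{k+1}^2/(1-q^2)$. The terms $u_ku_{k+1}\Delta g_k$ therefore contribute to (4.6) at most

$$\frac1{1+q}\sum|D_kD_{k+1}|\le\frac{\|D\|^2}{1+q}.$$

Let $k$ be exceptional. For $i\le k$ we have $\ell_i\le\ell_k<0$, and the formula for the logistic function gives

$$\frac1{|u_i|}=\bar g_i+\frac1{e^{|\ell_i|}-1}\le1+\frac1{\bar g_k(e^{|\ell_k|}-1)}=\frac1{\bar g_k|u_k|}.$$

Thus $\bar g_k^2u_k^2W_k^-\le\sum_{i\le k}D_i^2$, and symmetrically $g_{k+1}^2u_{k+1}^2W_k^+\le\sum_{i>k}D_i^2$. By (4.2), the term added to $Q_k$ contributes to (4.6) at most $\frac q2\|D\|^2$. Since $1/(1+q)+q/2\le1$, we conclude that

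$$\operatorname{sd}(S)\le\|u\|_\nu^2. \tag{4.7}$$

Finally, consider sequences modulo constants, with the Euclidean norm $\operatorname{sd}$, and let $e_k=k$. Equation (4.3) says that $u+S=\beta(e+Z)$. If $e+Z=0$, then (4.1) follows from (4.7). Otherwise let $u^*$ be the orthogonal projection of $u$ on the line spanned by $e+Z$. Then $\operatorname{sd}(u-u^*)\le\operatorname{sd}(S)$ and $\operatorname{sd}(u^*)\le\|u\|_\nu$. The sine of the angle between this line and the line spanned by $e$ is at most $\operatorname{sd}(Z)/\sigma$. Hence

$$\operatorname{dist}_\nu(u,\mathcal L)\le\operatorname{sd}(S)+\|u\|_\nu\operatorname{sd}(Z)/\sigma,$$

and (4.1) follows from (4.5) and (4.7). ∎

The test also gives a condition which can be checked before a stationary point is found.

**Corollary 4.1.** *Let $\gamma=1$, and let the data satisfy $0<f_i<A$ and have a positive linear trend. Suppose that at some point of $\mathcal B$*

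$$2F(b,c)\le\frac1{64}\sum_{i=1}^mf_i^2\Big(1-\frac{f_i}A\Big)^2. \tag{4.8}$$

*Then $F$ has exactly one global minimizer, and this is the only stationary point satisfying (4.8).*

**Proof.** Let $A=1$. We recall why a minimizer exists (cf. [8,12]). Otherwise, along a subsequence of a minimizing sequence, $(g_k)$ tends either to a constant or to a vector $(0,\dots,0,v,1,\dots,1)$, with $v\in[0,1]$ in some position $j$. A constant limit must be the mean of the data, where $\partial F/\partial c<0$ because the trend is positive. A limit of the second kind is strictly improved by a sufficiently steep curve through $(t_j,f_j)$. Both cases are therefore impossible.

The function $y(1-y)$ is $1$-Lipschitz on $[0,1]$. So (4.8) implies $\|w\|\ge\|f(1-f)\|-\|d\|\ge7\|d\|$. Since $\frac17<0.154$, Theorem 1.3 applies to every stationary point satisfying (4.8). ∎

## 5. Uniqueness for the asymmetric S-function

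We begin with a test for all $\gamma$. The bound $|\psi|\le\Gamma$ is used here in the manner of Bach's self-concordant analysis [1].

**Proposition 5.1.** *For every $\gamma>0$ and all real data, a stationary point satisfying*

$$\|d\|\le\frac{\min(1,\sigma)}{60\,\Gamma}\,\|w\|$$

*is the unique global minimizer of $F$.*

**Proof.** Put $\sigma_*=\min(1,\sigma)$, $v=\Gamma u$, $\lambda=\Gamma\ell$ and $\varphi(s)=e^s-1-s$. By (3.1),

$$|v-\lambda|\le V:=\varphi(|\lambda|).$$

Let $N=\|\lambda\|_\nu$, $\varepsilon=|\Delta\lambda|$, $\tau=N/\sigma_*$ and $E=e^{|\lambda|}-1=V+|\lambda|$. Then $\sigma\varepsilon\le N$ and $\max(N,\varepsilon)\le\tau$.

Suppose that $\tau\le\frac1{16}$. For either $j\in\{k,k+1\}$,

$$|\Delta V_k|\le(e^\varepsilon-1)E_j+\varphi(\varepsilon)\le1.04\,\varepsilon E_j+0.52\,\varepsilon^2 .$$

Choose the $j$ with the larger $\nu_j$. Each node is chosen at most twice, so Lemma 3.2 gives $\operatorname{sd}(V)\le3N\|E\|_\nu+1.5N\tau$. Since $V\le\frac12|\lambda|E$, the mean of $V$ is at most $\frac12N\|E\|_\nu$. Using $\|E\|_\nu\le\|V\|_\nu+N$, we obtain $\|V\|_\nu\le3.5\tau\|V\|_\nu+5N\tau$. Hence

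$$\|V\|_\nu\le6.4N\tau\le0.4N,\qquad \|v\|_\nu\ge0.6N,\qquad \operatorname{dist}_\nu(v,\mathcal L)\le18\|v\|_\nu^2/\sigma_* .$$

If $\tau>\frac1{16}$, scale $\ell$ down until $\tau=\frac1{16}$. This decreases every $|v_k|$, so the original $v$ satisfies $\|v\|_\nu\ge0.6\sigma_*/16>\sigma_*/27$. Then $\operatorname{dist}_\nu(v,\mathcal L)\le\|v\|_\nu\le27\|v\|_\nu^2/\sigma_*$.

Thus Lemma 3.1 applies with $K=27\Gamma/\sigma_*$. ∎

For $\gamma\ne1$ and unrestricted data, the factor $\sigma$ has the right order as $\sigma\to0$, since $\|d\|=O(\sigma\|w\|)$ in Example 2.1(a). We now remove it for data between $0$ and $A$. When $\sigma$ is small, the neighbours of the dominant node lie in the two tails of the curve. Their contributions to $F$ behave like $e^{-2\alpha c}$ and $-e^{-\alpha c}$, with $\alpha=1$ on the left and $\alpha=\gamma$ on the right. All of these are convex in $e^{-pc}$ if $\max(1,\gamma)\le p\le2\min(1,\gamma)$. This is the source of the bounds $\frac12$ and $2$.

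**Proof of Theorem 1.2.** Necessity was shown in Examples 2.1 and 2.2. Let $\frac12\le\gamma<2$ and put $\kappa=\delta/(120\Gamma)$, where $\delta\in(0,1)$ will be chosen small. Consider a stationary point satisfying (1.3), and number the nodes so that $w_0=\max w_k$.

We have $\sigma^2\ge\frac12(1-\sum\nu_k^2)\ge\frac12(1-\nu_0)$. So if $\sum_{k\ne0}w_k^2>\delta^2w_0^2$, then $\sigma\ge\delta/2$ and Proposition 5.1 applies. We may therefore assume that

$$w_k\le\delta w_0\quad(k\neq0),\qquad \|d\|\le\delta w_0 .$$

Suppose that another curve $\tilde g$ fits at least as well. We shall join $g$ to $\tilde g$ by a path on which $F''>0$. Since $F'=0$ at its start, this is a contradiction. Below, $C$ and the constants implied by $O$ and $\asymp$ depend only on $\gamma$, and terms belonging to absent nodes are omitted.

*Estimates along the path.* We have $\|D\|\le2\|d\|\le2\delta w_0$, so (3.1) gives $\tilde x_0-x_0=O(\delta)$. The points $x_{-1}$ and $x_1$ lie to the left and to the right, respectively, of the maximum point of $G'$. To the left of that point $G\asymp G'$, and to the right $1-G\asymp G'$. Thus $g_{-1}$ and $1-g_1$ are $O(\delta w_0)$, and so are $\tilde g_{-1}$ and $1-\tilde g_1$.

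On all our paths $x_0$ is affine in the path parameter, and either $c$ or $x_{-1}$ is monotone. So each of $x_{\pm1}$ stays within $O(\delta)$ of the interval between its end values. Letting all symbols now denote current values on the path, we have

$$d_0=O(\delta w_0),\qquad g_k,\,f_k=O(\delta w_0)\ \ (k<0),\qquad 1-g_k,\,1-f_k=O(\delta w_0)\ \ (k>0).$$

Log-concavity gives $w_{\pm j}\le w_0(w_{\pm1}/w_0)^j$, where $w_{\pm1}=O(\delta w_0)$. Hence, for $n=1,2,3$,

$$\sum_{j\ge n}j^2|d_{\pm j}|w_{\pm j}\le C\delta w_0^2\,(w_{\pm1}/w_0)^n. \tag{5.1}$$

Put $a=x_0'$ and $\varepsilon=c'$. In (2.3) we then have $x_k'=a+k\varepsilon$ and $x_k''=kc''$, and

$$T_0\ge(1-C\delta)w_0^2a^2. \tag{5.2}$$

For $k=-1$ put $(y,\phi,\alpha)=(g_{-1},f_{-1},1)$, and for $k=1$ put $(y,\phi,\alpha)=(1-g_1,1-f_1,\gamma)$. In both cases

$$T_k=w_k^2(x_k')^2+(y-\phi)\,w_k\big(|\psi_k|(x_k')^2-c''\big). \tag{5.3}$$

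Here $\phi\ge0$ by the hypothesis on the data. By (2.1), $|\psi_k|\to\alpha$ and $y/w_k\to1/\alpha$ uniformly as $\delta\to0$.

*The case $\frac12<\gamma<2$.* Take the path on which $e^{-pc}$ is affine, so that $c''=p\varepsilon^2$. For $k=\pm1$, formula (5.3) becomes

$$T_k=w_k^2\Big[\Big(1+\frac{|\psi_k|y}{w_k}\Big)(a+k\varepsilon)^2-\frac{py}{w_k}\varepsilon^2\Big]+\phi w_k\big[p\varepsilon^2-|\psi_k|(a+k\varepsilon)^2\big].$$

As $\delta\to0$, the coefficients of $\varepsilon^2$ in the two brackets tend to $2-p/\alpha$ and $p-\alpha$. If $\alpha<p<2\alpha$, both are positive. Completing the squares, we find $\theta>0$ such that, for small $\delta$,

$$T_{\pm1}\ge\theta w_{\pm1}^2\varepsilon^2-C\delta^2w_0^2a^2. \tag{5.4}$$

By (5.1),

$$\sum_{j\ge2}T_{\pm j}\ge-C\delta w_{\pm1}^2(a^2+\varepsilon^2). \tag{5.5}$$

Choose $\max(1,\gamma)<p<2\min(1,\gamma)$. Then (5.4) holds on both sides, and (5.2), (5.4) and (5.5) give $F''>0$ for small $\delta$.

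*The case $\gamma=\frac12$.* If $0$ is the first or the last node, the same argument works with $p=\frac32\alpha$. So assume that both neighbours are present. By (2.1),

$$w_{-1}\asymp e^{x_0-c},\qquad w_1\asymp e^{-(x_0+c)/2},\qquad w_1^2\asymp e^{-2x_0}w_{-1}. \tag{5.6}$$

We shall fix a large number $X$ first, and $\delta$ afterwards.

Suppose that $x_0\le X$ at the start of the path, and take $p=\frac34$. Then (5.4) and (5.5) hold on the right side. On the left side, (5.1) and (5.6) give

$$\sum_{k<0}T_k\ge-C\delta w_0w_{-1}(a^2+\varepsilon^2)\ge-C\delta e^{2X}w_1^2(a^2+\varepsilon^2).$$

So $F''>0$ for small $\delta$.

Suppose that $x_0>X$ at the start. Now take the path on which $x_0$ and $g_{-1}$ are affine, and put $\lambda=-x_{-1}'$. Then

$$c''=\psi_{-1}\lambda^2,\qquad x_k'=k\lambda+(k+1)a,\qquad T_{-1}=w_{-1}^2\lambda^2,$$

and $\sum_{k\le-2}T_k\ge-C\delta w_{-1}^2(a^2+\lambda^2)$ by (5.1).

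Write $r_k=\sqrt{g_k}$ and $\zeta=r_{-1}$, so that $w_k=r_k^2(1-r_k)$ and $\psi_k=1-\frac32r_k$. By (2.1) and (5.6),

$$w_0\asymp e^{-x_0/2},\qquad 1-r_1\asymp w_1\asymp e^{-x_0}\zeta,\qquad w_1/w_0=O(\zeta).$$

For $k=1$, formula (5.3) reads

$$T_1=w_1y\Big[\Big(\frac{w_1}y+|\psi_1|\Big)(\lambda+2a)^2-\psi_{-1}\lambda^2\Big]+\phi w_1\big[\psi_{-1}\lambda^2-|\psi_1|(\lambda+2a)^2\big].$$

The second bracket is at least $-Ca^2$, because $\psi_{-1}-|\psi_1|\to\frac12$. In the first bracket, $w_1/y+|\psi_1|=1+O(e^{-x_0}\zeta)$ and $\psi_{-1}=1-\frac32\zeta$. For large $X$ it is therefore at least $\zeta\lambda^2-C|a\lambda|$. Since $w_1\le y\le Cw_1$,

$$T_1\ge w_1^2\big(\zeta\lambda^2-C|a\lambda|\big)-C\delta^2w_0^2a^2 .$$

For $k=2$, the coefficient of $\lambda^2$ in $\psi_2(x_2')^2+x_2''$ is

$$4\psi_2+2\psi_{-1}=6(1-r_2)-3\zeta=O(\zeta).$$

Using this for $k=2$, and (5.1) with $n=2,3$, we get

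$$\sum_{k\ge2}T_k\ge-C\delta w_1^2\big(\zeta\lambda^2+|a\lambda|+a^2\big).$$

Adding all the terms, we have

$$F''\ge(1-C\delta)\big(w_0^2a^2+w_{-1}^2\lambda^2+w_1^2\zeta\lambda^2\big)-Cw_1^2|a\lambda|.$$

By (5.6), $w_1^2\asymp e^{-3x_0/2}w_0w_{-1}$. Hence $F''>0$ if $X$ is large and $\delta$ is small. ∎

**Remark 5.2.** The two sides of (1.3) grow at the same rate when the grid is refined, so the test tolerates a noise level which does not decrease with $m$. For a logistic curve sampled finely over $-5\le x\le5$, we have $\|w\|^2\approx mA^2/60$. A root-mean-square residual of up to about $2\%$ of $A$ then passes the test. The largest test constant for $\gamma=1$, which lies between $0.154$ and $\frac12$, remains unknown.

**Example 5.3.** Let $A=1000$ and $\gamma=1$, and take the data in Table 1.

Table 1

| $t_i$ | −4 | −3 | −2 | −1 | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|---|---|---|---|
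| $f_i$ | 40 | 125 | 190 | 350 | 480 | 690 | 790 | 900 | 925 |

The right-hand side of (4.8) exceeds $3708$, while the trial point $b=1$, $c=\ln2$ gives $2F<2355$. By Corollary 4.1 the best approximation exists and is unique. Any descent method started at this point, if it converges to a stationary point in $\mathcal B$, converges to the best approximation.

## References

[1] F. Bach, Self-concordant analysis for logistic regression, *Electron. J. Statist.* 4 (2010) 384–414.

[2] S.G. Bobkov, Isoperimetric and analytic inequalities for log-concave probability measures, *Ann. Probab.* 27 (1999) 1903–1921.

[3] G. Chavent, *Nonlinear Least Squares for Inverse Problems* (Springer, Dordrecht, 2009).

[4] E. Demidenko, Is this the least squares estimate?, *Biometrika* 87 (2000) 437–452.

[5] E. Demidenko, Criteria for unconstrained global optimization, *J. Optim. Theory Appl.* 136 (2008) 375–395.

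[6] H. Federer, Curvature measures, *Trans. Amer. Math. Soc.* 93 (1959) 418–491.

[7] L. Gavalakis and I. Kontoyiannis, Conditions for equality and stability in Shannon's and Tao's entropy power inequalities, arXiv:2509.14021 (2025).

[8] D. Jukić and R. Scitovski, The existence of optimal parameters of the generalized logistic function, *Appl. Math. Comput.* 77 (1996) 281–294.

[9] D. Jukić and R. Scitovski, Solution of the least-squares problem for logistic function, *J. Comput. Appl. Math.* 156 (2003) 159–177.

[10] L. Khinkis, M. Crotzer and A. Oprisan, Sizing up the regions of unique minima in the least squares nonlinear regression, *Math. Appl.* 7 (2018) 41–52.

[11] F.J. Richards, A flexible growth function for empirical use, *J. Exp. Bot.* 10 (1959) 290–300.

[12] R. Scitovski, A special nonlinear least-squares problem, *J. Comput. Appl. Math.* 53 (1994) 323–331.
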